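\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\Vxi}{\mathrm{V}_{\xi}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{mainresult}{Main Result}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[Optimal Untwisting]{Optimal Untwisting of Graphon Kuramoto Dynamics}
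\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how fast a twisted state of the graphon Kuramoto model can be brought to consensus when the control is the interaction kernel and all receivers must be treated almost alike. States are real-valued. Kernels are nonnegative, row-stochastic, bounded by a fixed attention cap $\Lambda\ge2$, and of variation at most $R$ in the receiver label. For all $k\ge2$ and $0<R\le1/2$, we prove that the least time needed to reduce the variance of the $k$-twisted state to one is of order $1/R+k\log(1/R)$. When $R\to0$ and the second term dominates, this time is asymptotic to $2k\log(1/R)$ if and only if $\Lambda\ge4$. We also find the critical cap for smooth monotone twists of non-uniform pitch, and we determine up to constant factors the excess optimal cost in the untwisting problem of Miller and Su, for every horizon.
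\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The graphon Kuramoto model describes identical oscillators coupled through a large weighted network. For labels in $I=[0,1]$, it reads
\begin{equation}\label{eqn:dynamics}
    \partial_t x(t,\xi)=\int_I w(t,\xi,\zeta)\sin\bigl(x(t,\zeta)-x(t,\xi)\bigr)\,d\zeta,
    \qquad x(0,\xi)=x_0(\xi).
\end{equation}
Here $x(t,\xi)\in\Rbb$ is the state of agent $\xi$, and the row $w(t,\xi,\cdot)$ records how this agent divides its attention. Miller and Su \cite{MS} treat $w$ as a control, having in mind a platform that composes the feeds of its users. They require each row to be a probability density bounded by a cap $\Lambda\ge2$, and the curve $\xi\mapsto w(t,\xi,\cdot)\in L^2(I)$ to have variation at most $R$. In their work the variation bound is a source of compactness. It also measures how much the platform may personalize.

\subsection{Twisted states and shared attention}

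The $k$-twisted state $x_0(\xi)=2\pi k(\xi-\frac12)$ is an equilibrium for $w\equiv1$, and it is stable on sufficiently local ring networks \cite{WSG}. In \cite[Section~5.4]{MS}, neural networks are trained to drive it to consensus by minimizing
\begin{equation}\label{eqn:cost}
    J[x,w]=\int_0^T\Bigl(\Var(x(t))+\beta\|w(t)\|_{L^2(I^2)}^2\Bigr)\,dt+\gamma|\overline{x}(T)|^2,
\end{equation}
where $\overline{x}$ and $\Var(x)$ are the mean and variance over labels and $\beta,\gamma\ge0$. The learned kernels have peak variation $3.7$, $12.0$ and $24.4$ for $k=1,2,3$, which suggests that a deeper twist needs more personalization.

Some personalization is needed as soon as $k\ge2$. If $R=0$, all agents solve the same $2\pi$-periodic equation, so two agents that start $2\pi$ apart stay $2\pi$ apart. Their phases agree, but the cost \eqref{eqn:cost} sees the real-valued states. To reduce it to the consensus level, agents must slip past each other by whole turns.

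\subsection{The untwisting problem}

This raises the question: \emph{how much time does it take to untwist with a given amount of personalization?} Let $\Tcal(k,R)$ be the infimum of the times at which some admissible control achieves $\Var(x(t))\le1$, and let $\Acal(k,R,T)$ be the optimal value of \eqref{eqn:cost}. Since $\|w(t)\|_{L^2}\ge1$, the part $\beta T$ of this value is unavoidable.

One might expect $\Tcal$ to be of order $k/R$. There are about $k$ slips to perform, and two agents with the same phase have relative speed at most $R$. We show that a delay of order $1/R$ has to be paid only once. During this delay the population can be shaped into an amplifier for small differences between feeds. Afterwards each slip takes logarithmic time.

\subsection{Related work and contribution}

Miller and Su \cite{MS} prove that optimal kernels exist for fixed $R$, and that the optimal values converge as $R\to\infty$. Their treatment of untwisting is numerical. Other control problems for oscillators use external inputs. Yagasaki \cite{Yag} stabilizes twisted states by additive feedback, and Li, Dasanayake, and Ruths \cite{LDR} study optimal control of phase oscillators by a common input. O'Keeffe \cite{OK} studies minimum-time synchronization under a power budget, and notes that the M\"obius structure of the model obstructs reachability.

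That structure was found by Watanabe and Strogatz \cite{WS} and explained by Marvel, Mirollo, and Strogatz \cite{MMS}: oscillators with a common sinusoidal forcing move by a M\"obius group action. See \cite{PR} for several subpopulations and \cite{VRP} for weak inhomogeneity. We use it throughout, together with the invariant Poisson kernels of Ott and Antonsen \cite{OA}.

Two further ideas come from other fields. The logarithmic cost of a slip underlies the Craig--Simon theorem \cite{CS}, in the dynamical proof of Gorodetski and Kleptsyn \cite{GK}. Our Lemma~\ref{lem:slips} is a continuous-time version of their estimate. For Schr\"odinger cocycles with a freely chosen potential, the logarithm is known to be optimal \cite{KG}. Amplifying a weak operation by conjugating it with squeezing maps is a technique of quantum control \cite{Arenz,Burd}. In \eqref{eqn:dynamics}, however, the common forcing is produced by the agents themselves, and squeezing them too far is irreversible. This is the origin of the term $1/R$ and of the threshold in $\Lambda$ below.

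The following is a special case of Theorem~\ref{thm:main}.

\begin{mainresult}
Fix $\Lambda\ge2$, and start from the $k$-twisted state with $k\ge2$ and $0<R\le1/2$. Set $\tau=1/R+k\log(1/R)$. Then:
\begin{enumerate}[(i)]
    \item $\Tcal(k,R)$ is comparable to $\tau$, with constants depending only on $\Lambda$.
    \item As $R\to0$ with $kR\log(1/R)\to\infty$, we have $\Tcal(k,R)\sim2k\log(1/R)$ if and only if $\Lambda\ge4$.
    \item For every $T>0$, the excess cost $\Acal(k,R,T)-\beta T$ is comparable to $k^2\min\{T,\tau\}$, with constants depending only on $\Lambda,\beta,\gamma$.
\end{enumerate}
\end{mainresult}

In particular, the variation need not grow with the depth. Any fixed $R>0$ untwists every depth in time $O(k)$, and this order is optimal even without a variation bound because $|\partial_tx|\le1$. Items (i) and (ii) extend to deep twists $2\pi k(f-\frac12)$, where $f$ is an increasing $C^2$ diffeomorphism of $I$. The number $4$ is then replaced by the reciprocal of $\int_I\min\{f,1-f\}$. Below the critical cap we give an explicit lower bound for the leading constant, but we do not find its value.

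Section~\ref{sec:setting} fixes notation and collects facts about M\"obius flows. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} constructs the controls and proves the main theorem.

\section{Setting and Notations}\label{sec:setting}

\subsection{The Controlled Dynamics}

Fix $\Lambda\ge2$. A \emph{feed} is a probability density on $I$ bounded by $\Lambda$. For a kernel $w$ on $I^2$, let $\Vxi(w)$ be the essential variation of $\xi\mapsto w(\xi,\cdot)\in L^2(I)$.

\begin{definition}
A measurable control $w(t,\xi,\zeta)$ is \emph{admissible} if, for a.e.\ $t$, almost all of its rows are feeds and $\Vxi(w(t))\le R$. It is \emph{shared} if it does not depend on $\xi$.
\end{definition}

For bounded initial data, Picard iteration in the supremum norm gives a unique global solution of \eqref{eqn:dynamics}, and $|\partial_tx|\le1$. When we write a kernel in terms of the state, we evaluate it along an explicitly given trajectory. Such a control depends only on time and labels, and uniqueness shows that it produces that trajectory.

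Write $\TV(b)$ for the variation of a real or complex function $b$ on $I$, and $\|b\|_{\BV}=\|b\|_\infty+\TV(b)$. All our checks of the variation constraint use the inequality
\begin{equation}\label{eqn:rank-one}
    \Vxi\bigl(w_0(\zeta)+\re[b(\xi)\psi(\zeta)]\bigr)\le\TV(b)\,\|\psi\|_{L^2(I)}.
\end{equation}

Equation \eqref{eqn:dynamics} can be written as
\begin{equation}\label{eqn:Z}
    \partial_tx=\im\bigl(Ze^{-ix}\bigr),\qquad Z(t,\xi):=\int_Iw(t,\xi,\zeta)e^{ix(t,\zeta)}\,d\zeta.
\end{equation}
Let $\overline w(t,\zeta)=\int_Iw(t,\xi,\zeta)\,d\xi$ be the average feed and $Z_0(t)=\int_I\overline we^{ix}\,d\zeta$. Almost any two rows are within $R$ of each other in $L^2(I)$, so
\begin{equation}\label{eqn:Z-close}
    |Z_0(t)|\le1,\qquad |Z(t,\xi)-Z_0(t)|\le R.
\end{equation}
We discard a null set of labels, so that \eqref{eqn:Z} and \eqref{eqn:Z-close} hold for each remaining label at a.e.\ time.

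\subsection{The Initial Data}

A \emph{shape} is a $C^2$ function $f:I\to I$ with $f(0)=0$, $f(1)=1$ and $f'>0$. For an integer $k\ge2$ we take
\[
    x_0=2\pi k\bigl(f-\tfrac12\bigr),
    \qquad
    \Tcal(k,R):=\inf\{t:\Var(x(t))\le1\text{ for some admissible }w\}.
\]
The \emph{critical cap} of the shape is
\[
    \Lambda_f:=\Bigl(\int_I\min\{f,1-f\}\,d\xi\Bigr)^{-1}.
\]
The $k$-twisted state corresponds to $f=\mathrm{id}$, for which $\Lambda_f=4$. Unless stated otherwise,
\[
    0<R\le\tfrac12,\qquad L:=\log(1/R),\qquad\tau:=1/R+kL.
\]
Positive constants $c,C$ may depend on $\Lambda$ and $f$, but never on $k$ or $R$.

\subsection{The M\"obius Flows}

Let $\Gcal$ be the group of increasing diffeomorphisms $g$ of $\Rbb$ that satisfy $g(y+2\pi)=g(y)+2\pi$ and act on $u=\tan(y/2)$ by an element of $\mathrm{PSL}_2(\Rbb)$. This is the universal cover of $\mathrm{PSL}_2(\Rbb)$, and its Lie algebra is spanned by the vector fields $1$, $\cos y$, $\sin y$. We denote by $D_s$, $E_s$, $P_s$, $Q_s$ the time-$s$ flows of
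\[
    \sin y,\qquad\cos y,\qquad1+\cos y,\qquad1-\cos y,
\]
respectively. In the coordinate $u$, the maps $D_s$, $P_b$, $Q_b$ are $e^su$, $u+b$, $u/(1-bu)$. Comparing generators gives the amplification identities
\begin{equation}\label{eqn:amplify}
    P_{e^{-\ell}b}D_{-\ell}=D_{-\ell}P_b,\qquad Q_{e^{-\ell}b}D_{\ell}=D_{\ell}Q_b.
\end{equation}
If $\theta$ is uniform on $(-\pi,\pi)$ and $y=D_s\theta$, then $u$ has the Cauchy law of scale $e^s$. Poisson's formula, applied to $e^{iy}=(1+iu)/(1-iu)$ and its square, gives
\begin{equation}\label{eqn:moments}
    \mathbb{E}\,e^{iy}=-\tanh(s/2),\qquad
    \mathbb{E}\sin^2y=\frac1{1+\cosh s},\qquad
    \mathbb{E}\sin y\cos y=0.
\end{equation}

The next lemma contains the factorizations from which our controls are built.

\begin{lemma}\label{lem:group}
The following hold in $\Gcal$.
\begin{enumerate}[(i)]
    \item \emph{(Whole turns.)} If $p,q$ are integers with $|p|<q$ and $b=2\sin(\frac{\pi p}{2q})$, then $(Q_bP_b)^q(y)=y+2\pi p$ for all $y$.
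    \item \emph{(Generation.)} Every element of $\Gcal$ is a finite product of maps $Q_{b'}P_b$ with $|b|,|b'|\le2$.
    \item \emph{(Small parabolic maps.)} There are $\varepsilon_0>0$ and Lipschitz functions $t_1,t_2,t_3$ on $[-\varepsilon_0,\varepsilon_0]$, vanishing at $0$, such that
    \[
        P_b=D_{t_1(b)}E_{t_2(b)}D_{-1}E_{t_3(b)}D_1\qquad\text{for }|b|\le\varepsilon_0.
    \]
    The same is true of $Q_b$, with three other such functions.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i)} Conjugation by $y\mapsto-y$ changes the sign of $b$, so assume $p>0$. For $b=2\sin(\vartheta/2)$ with $0<\vartheta<\pi$, the matrix of $Q_bP_b$ has trace $2-b^2=2\cos\vartheta$. Hence $Q_bP_b$ is conjugate in $\Gcal$ to a translation by some $\omega(\vartheta)$ with $\cos\omega(\vartheta)=\cos2\vartheta$. The number $\omega(\vartheta)$ is the Poincar\'e translation number of $Q_bP_b$. It is continuous and nondecreasing in $\vartheta$, since $Q_bP_b$ is, and it tends to $0$ as $\vartheta\to0$. This forces $\omega(\vartheta)=2\vartheta$, first on $(0,\pi/2]$ and then on $(\pi/2,\pi)$. For $\vartheta=\pi p/q$, the $q$-th power is conjugate to the translation by $2\pi p$, which is central.

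\emph{(ii)} These products form a subgroup. It projects onto $\mathrm{PSL}_2(\Rbb)$, which is generated by elementary matrices. By (i) it contains the kernel of the projection.

\emph{(iii)} The generator of $t\mapsto D_{-1}E_tD_1$ is $\cosh(1)\cos y-\sinh(1)$. Together with $\sin y$ and $\cos y$ it spans the Lie algebra. By the inverse function theorem, $(t_1,t_2,t_3)\mapsto D_{t_1}E_{t_2}D_{-1}E_{t_3}D_1$ has a smooth inverse near the identity. Evaluate this inverse on the curves $P_b$ and $Q_b$.
\end{proof}

\section{Obstructions to Untwisting: The Lower Bounds}\label{sec:lower}

In this section $w$ is an arbitrary admissible control. All the bounds come from one equation for the distance between two phases. Define the stretching rate
\begin{equation}\label{eqn:lambda}
    \lambda(t,\xi):=-\re\bigl(Z_0(t)e^{-ix(t,\xi)}\bigr)
    =-\int_I\overline w(t,\zeta)\cos\bigl(x(t,\zeta)-x(t,\xi)\bigr)\,d\zeta.
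\end{equation}
For a pair of labels $(\xi,\zeta)$, set
\[
    \Delta:=x(t,\xi)-x(t,\zeta),\qquad\chi:=\sin(\Delta/2),\qquad
    \kappa:=\tfrac12\bigl(\lambda(t,\xi)+\lambda(t,\zeta)\bigr),
\]
and write $\kappa^\pm=\max\{\pm\kappa,0\}$. Note that $\kappa^++\kappa^-\le1$.

\begin{lemma}\label{lem:slips}
For every pair of labels and a.e.\ $t$,
\begin{equation}\label{eqn:chi}
    |\partial_t\chi-\kappa\chi|\le R.
\end{equation}
Consequently, for all $\eta>0$, all $t\ge0$, and either sign,
\begin{equation}\label{eqn:slips}
    \int_0^t(\kappa^\pm+\eta)\,ds\ge\Bigl(\frac{|\Delta(t)-\Delta(0)|}{2\pi}-2\Bigr)\log\Bigl(1+\frac\eta R\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $M$ be the midpoint of the two states. By \eqref{eqn:Z} and \eqref{eqn:Z-close}, $\partial_t\Delta$ differs from $-2\sin(\Delta/2)\re(Z_0e^{-iM})$ by at most $2R$. Since $\kappa=-\cos(\Delta/2)\re(Z_0e^{-iM})$, this gives \eqref{eqn:chi}. It follows that
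\[
    -(\kappa^-+\eta)\le\partial_t\log\bigl(|\chi|+R/\eta\bigr)\le\kappa^++\eta.
\]
At least $|\Delta(t)-\Delta(0)|/(2\pi)-2$ intervals $[2\pi j,2\pi(j+1)]$ lie between $\Delta(0)$ and $\Delta(t)$. While $\Delta$ crosses one of them, $|\chi|$ goes from $0$ to $1$ and back to $0$. The logarithm therefore rises and falls by $\log(1+\eta/R)$. Summing over the crossings proves \eqref{eqn:slips}.
\end{proof}

We next show that phase synchronization of most of the population cannot be undone.

\begin{lemma}\label{lem:trap}
Let $0\le R\le1/16$, and let $S\subset I$ satisfy $|I\setminus S|\le1/(6\Lambda)$. If $|\chi|\le1/4$ on $S\times S$ at some time, then the same holds at all later times.
\end{lemma}

\begin{proof}
As long as $|\chi|\le1/2$ on $S\times S$, we have $\cos\Delta\ge1/2$ there. The feed $\overline w$ gives mass at most $1/6$ to $I\setminus S$, so \eqref{eqn:lambda} gives $\lambda\le-\frac56\cdot\frac12+\frac16=-\frac14$ on $S$. By \eqref{eqn:chi}, which also holds for $R=0$, we get $\partial_t|\chi|\le-\frac14|\chi|+\frac1{16}$ on $S\times S$. This preserves the bound $|\chi|\le1/4$. Since $\sup_{S\times S}|\chi|$ is Lipschitz in time, it never reaches $1/2$.
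\end{proof}

The following lemma explains the delay $1/R$. A common flow with bounded distortion amplifies personalization only by a bounded factor, while large distortion brings Lemma~\ref{lem:trap} into play. Let $p_f>0$ be the measure of $\{(\xi,\zeta):|f(\xi)-f(\zeta)|\ge1/2\}$.

\begin{lemma}\label{lem:delay}
There is $c>0$ such that, whenever $k\ge2$, $0\le R\le1/2$ and $Rt\le c$,
\[
    \Var(x(t))\ge10\,p_f\lfloor k/2\rfloor^2.
\]
\end{lemma}

\begin{proof}
Set $\delta=\min\{1/(6\Lambda),p_f/10\}$. The law of $x_0$ modulo $2\pi$ has density at most $1/(2\pi\min f')$. We can therefore choose $s_*>0$, independent of $k$, so that for every $\alpha\in\Rbb$ the set
\[
    S_\alpha=\bigl\{\xi:\operatorname{dist}\bigl(D_{-s_*}(x_0(\xi)+\alpha),2\pi\Zbb\bigr)\le\tfrac1{10}\bigr\}
\]
has measure at least $1-\delta$. Put $c=e^{-2s_*}/32$ and $j=\lfloor k/2\rfloor$, and let $Rt\le c$. We claim that there is a set $S$ with $|S|\ge1-\delta$ such that
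\begin{equation}\label{eqn:claim}
    \Delta(t,\xi,\zeta)\ge2\pi j-1\qquad\text{for }\xi,\zeta\in S\text{ with }f(\xi)-f(\zeta)\ge\tfrac12.
\end{equation}
Such pairs have $\Delta(0)\ge2\pi j$. If $R>1/16$, then $t\le1/2$, and the claim follows from $|\partial_t\Delta|\le2$.

Suppose $R\le1/16$, and let $g_t\in\Gcal$ be the flow of $\dot y=\im(Z_0(t)e^{-iy})$. The singular value decomposition gives
\[
    g_t(y)=D_{-s(t)}\bigl(y+\alpha(t)\bigr)+\alpha'(t),\qquad e^{-s(t)}\le g_t'\le e^{s(t)},
\]
where $s(t)=\log\max g_t'$ is continuous and $s(0)=0$. Let $t_1$ be the smaller of $t$ and the first time at which $s=s_*$. Before $t_1$, \eqref{eqn:Z-close} gives $|\partial_t[g_t^{-1}(x(t,\xi))]|\le e^{s_*}R$. Hence
\[
    |x(t_1,\xi)-g_{t_1}(x_0(\xi))|\le e^{2s_*}Rt\le\tfrac1{10}.
\]
The map $g_{t_1}$ is increasing and commutes with translation by $2\pi$. Thus $\Delta(0)\ge2\pi j$ implies $\Delta(t_1)\ge2\pi j-\frac15$. If $t_1=t$, the claim holds with $S=I$. Otherwise take $S=S_{\alpha(t_1)}$. Then $|\chi(t_1)|\le1/5$ on $S\times S$, and Lemma~\ref{lem:trap} prevents $\Delta$ from later reaching $2\pi j-1$, where $|\chi|=\sin\frac12>\frac14$. This proves \eqref{eqn:claim}.

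Finally, $2\pi j-1\ge5j$, so
\[
    \Var(x(t))=\frac12\iint_{I^2}\Delta^2\,d\xi\,d\zeta\ge\frac{25}2j^2(p_f-2\delta)\ge10\,p_fj^2.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:lower}
There is $c>0$ such that $\Var(x(t))\ge ck^2$ for all $k\ge2$ and $t\le c\tau$. At these times we also have $\Var(x(t))>2$, provided that $k$ is large in terms of $f$, or that $f=\mathrm{id}$.
\end{corollary}

\begin{proof}
Taking $\eta=1$ in \eqref{eqn:slips} shows that $x(t)-x_0$ has oscillation at most $4\pi(1+t/L)$. With $\sigma_f=\Var(f)^{1/2}$, this gives
\[
    \Var(x(t))^{1/2}\ge2\pi\bigl(\sigma_fk-1-t/L\bigr).
\]
If $k\ge4/\sigma_f$ and $kL\ge1/R$, the right side is at least $\pi\sigma_fk\ge4\pi$ for $t\le\sigma_f\tau/8$. In the remaining cases $\tau\le C/R$, and Lemma~\ref{lem:delay} applies. For $f=\mathrm{id}$ we have $10p_f=5/2$.
\end{proof}

The next lemma gives the leading constant. A slip needs a period of stretching and a period of contraction. The cap enters because the agents who are being listened to contract on average, so they cannot all be stretched with the others.

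\begin{lemma}\label{lem:sharp-lower}
As $k\to\infty$ and $R\to0$,
\[
    \liminf\frac{\Tcal(k,R)}{kL}\ge\max\Bigl\{2,\ 1+\frac{1-1/\Lambda_f}{1-1/\Lambda}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Suppose $\Var(x(t))\le1$, and set $e(\xi)=|x(t,\xi)-\overline x(t)|$, so that $\int_Ie^2\le1$. Choose labels $\xi_0\in(0,1/k)$ and $\xi_1\in(1-1/k,1)$ with $e(\xi_i)\le\sqrt k$. Then $f(\xi_0)\le C/k$ and $f(\xi_1)\ge1-C/k$. Pair each label with the farther extreme: let $\xi^*=\xi_1$ if $f(\xi)<1/2$, and $\xi^*=\xi_0$ otherwise. For any pair,
\[
    |\Delta(t)-\Delta(0)|\ge2\pi k|f(\xi)-f(\zeta)|-e(\xi)-e(\zeta).
\]
Apply \eqref{eqn:slips} with $\eta=1/L$, for which $\log(1+\eta/R)\sim L$. Since $\int_I\max\{f,1-f\}=1-1/\Lambda_f$, we obtain
\begin{align}
    \int_0^t\bigl(\kappa^\pm(s,\xi_0,\xi_1)+\eta\bigr)\,ds&\ge(1-o(1))\,kL,\label{eqn:extremes}\\
    \int_0^t\int_I\bigl(\kappa^+(s,\xi,\xi^*)+\eta\bigr)\,d\xi\,ds&\ge\bigl(1-1/\Lambda_f-o(1)\bigr)\,kL,\label{eqn:bulk}
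\end{align}
uniformly in the control. Adding the two inequalities in \eqref{eqn:extremes} gives $(1+2\eta)t\ge(2-o(1))kL$.

For the second bound, we claim that at a.e.\ time
\begin{equation}\label{eqn:capacity}
    \frac1{1-1/\Lambda}\int_I\kappa^+(\xi,\xi^*)\,d\xi+\kappa^-(\xi_0,\xi_1)\le1.
\end{equation}
Let $r=|Z_0|$, which we may assume positive. Then $|\lambda|\le r\le1$ and $\int_I\overline w\lambda=-r^2$. The bound $\overline w\le\Lambda$ gives $\int_I(r-\lambda)\ge(r+r^2)/\Lambda$. Hence
\begin{equation}\label{eqn:cap}
    \int_I\frac{r+\lambda}2\,d\xi\le r-\frac{r+r^2}{2\Lambda}\le1-\frac1\Lambda,
\end{equation}
because the middle expression increases with $r\in[0,1]$. Let $\mu=\max\{\lambda(\xi_0),\lambda(\xi_1)\}$. Since $(r+\lambda)(r+\mu)-2r(\lambda+\mu)=(r-\lambda)(r-\mu)\ge0$, we have
\[
    \kappa^+(\xi,\xi^*)\le\frac{r+\lambda(\xi)}2\cdot\frac{r+\mu}{2r}.
\]
Also $\kappa^-(\xi_0,\xi_1)\le(r-\mu)/2\le(r-\mu)/(2r)$. Together with \eqref{eqn:cap}, these bounds prove \eqref{eqn:capacity}. Integrating it in time and using \eqref{eqn:extremes}--\eqref{eqn:bulk} gives
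\[
    (1+3\eta)t\ge\Bigl(1+\frac{1-1/\Lambda_f}{1-1/\Lambda}-o(1)\Bigr)kL.\qedhere
\]
\end{proof}

\section{Untwisting with Small Receiver Variation}\label{sec:upper}

To avoid the trap of Lemma~\ref{lem:trap}, we concentrate the population near two antipodal phases. Shared attention to one group contracts it and spreads the other, and this motion is reversible. We call the groups anchors. They amplify a weak personalized signal through \eqref{eqn:amplify}. We use the amplification first to sharpen the anchors, and then to move agents by whole turns.

We begin with a slow way of moving states whose phases are spread around the circle.

\begin{lemma}\label{lem:slow}
Let $x^\mu=x^0+\mu v$, $0\le\mu\le1$, be Lipschitz states with $\|ve^{ix^\mu}\|_{\BV}\le K$. Suppose there is a measurable family of feeds $w_\mu\le3/2$ such that $x^\mu$ is uniformly distributed modulo $2\pi$ under $w_\mu$. Then an admissible control steers $x^0$ to $x^1$ in time $3K/R$.
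\end{lemma}

\begin{proof}
Put $\varepsilon=R/(3K)$ and $\mu=\varepsilon t$, and use
\[
    w(t,\xi,\zeta)=w_\mu(\zeta)\Bigl(1+2\varepsilon v(\xi)\sin\bigl(x^\mu(\zeta)-x^\mu(\xi)\bigr)\Bigr).
\]
By uniformity, the rows have integral one and the velocity at the state $x^\mu$ is $\varepsilon v$. Since $2\varepsilon|v|\le1/3$, we have $0\le w\le2$. By \eqref{eqn:rank-one}, $\Vxi(w)\le2\varepsilon K\sqrt{3/2}\le R$.
\end{proof}

The dynamics commute with the addition of a constant, so we work with $y=x+\pi(k+1)$. The \emph{turns} are the intervals
\[
    I_j=\bigl\{\xi:\ j-1<kf(\xi)<j\bigr\},\qquad j=1,\dots,k.
\]
The initial state $y_0$ maps $I_j$ onto $(2\pi j-\pi,2\pi j+\pi)$. Let $\theta$ map each turn affinely and increasingly onto $(-\pi,\pi)$. A turn is \emph{standard}, with \emph{level} $\nu\in\Zbb$ and \emph{height} $s\in\Rbb$, if $y=2\pi\nu+D_s\theta$ on it. Averages over a standard turn are given by \eqref{eqn:moments}.

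Fix an even integer $n\ge8$ and a number $h\ge2$. From now on constants may also depend on $n$ and $h$, and $k$ is large in terms of $f$ and $n$. Divide $I$ into $n$ consecutive \emph{blocks}, each a union of consecutive turns of total length $1/n+O(1/k)$. Let $\varsigma:I\to\{\pm1\}$ give alternating signs to the blocks. For large $k$,
\begin{equation}\label{eqn:blocks}
    \text{any }n/2-1\text{ blocks have total length at least }1/3.
\end{equation}

\begin{lemma}\label{lem:prepare}
For $H\ge1$, an admissible control steers $y_0$ in time at most $CH/R$ to the state in which each $I_j$ is standard with level $j$ and height $\varsigma H$. Throughout, $|y-y_0|\le2\pi$.
\end{lemma}

\begin{proof}
First let $v=2\pi j+\theta-y_0$ on $I_j$, and $y^\mu=y_0+\mu v$. The function $v$ vanishes at the endpoints of the turns. Since $|I_j|\le C/k$ and $|y_0''|\le Ck$, we have $|v'|\le C$ and $|v|\le C/k$. Hence $\|ve^{iy^\mu}\|_{\BV}\le C$. Define $w_\mu=|I_j|\,(y^\mu)'/(2\pi)$ on $I_j$. This is a probability density equal to $1+O(1/k)$, under which $y^\mu$ is uniform modulo $2\pi$. By Lemma~\ref{lem:slow}, all turns can be made standard with height $0$ in time $C/R$.

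Next let $w_0$ spread mass $1/2$ uniformly over each of the sets $\{\varsigma=\pm1\}$. By \eqref{eqn:blocks}, $w_0\le3/2$. At the state with heights $\varsigma s$, use
\[
    w(\xi,\zeta)=w_0(\zeta)\bigl(1-\varepsilon\varsigma(\xi)\cos y(\zeta)\bigr),\qquad\varepsilon=\frac R{3n}.
\]
By \eqref{eqn:moments}, $\int_Iw_0e^{iy}=0$. Thus the rows are feeds, and \eqref{eqn:rank-one} gives $\Vxi(w)\le R$. Moreover, $Z=-\varepsilon\varsigma(\xi)\bigl(1-(1+\cosh s)^{-1}\bigr)$. The state therefore keeps its form, with $\dot s\ge\varepsilon/2$.
\end{proof}

\begin{definition}\label{def:anchor}
Let $\ell\ge1$ and $\rho\in[2/3,1]$. A state $y$ has \emph{anchors} $A_+,A_-$ of \emph{range} $\ell$ and \emph{strength} $\rho$ if $A_\pm$ is a union of standard turns with heights in $\pm[\ell+h+1,\ell+h+2]$, and $\Lambda|A_\pm|\ge\rho$. The \emph{speed} of the anchors is
\[
    a:=\rho\tanh(h/2)-(1-\rho).
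\]
\end{definition}

Nothing is assumed about $y$ outside the anchors. Since $\tanh1>3/4$, we always have $a\ge1/6$. The following lemma gives the two basic motions. Elements of $\Gcal$ act on states label by label, and their parameters may depend on the label.

\begin{lemma}\label{lem:moves}
Let $y$ have anchors of range $\ell$ and speed $a$.
\begin{enumerate}[(i)]
    \item If $|\sigma|,|\sigma'|\le\ell+1$, a shared control steers $D_\sigma y$ to $D_{\sigma'}y$ in time at most $|\sigma-\sigma'|/a$.
    \item Let $\ell-1\le|\sigma|\le\ell+1$, and let $b:I\to\Rbb$ have bounded variation and vanish on the anchors. Then admissible controls steer $D_\sigma y$ to $E_bD_\sigma y$, and to $D_bD_\sigma y$, in time at most $C\|b\|_{\BV}/R$.
\end{enumerate}
During each of these motions, every agent stays within $\pi$ of its starting point.
\end{lemma}

\begin{proof}
Let $Y=D_\sigma y$ with $|\sigma|\le\ell+1$. By \eqref{eqn:moments}, the average of $e^{iY}$ over $A_\pm$ is $\mp z_\pm$, where $z_\pm=z_\pm(\sigma)\in[\tanh(h/2),1]$.

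\emph{(i)} Spread mass $\rho$ uniformly over $A_+$ and mass $1-\rho$ over $A_-$. This is a feed, and it gives the real field $Z=-\rho z_++(1-\rho)z_-\le-a$. Every agent solves $\dot Y=-Z\sin Y$, so the solution is $D_{\sigma(t)}y$ with $\dot\sigma=-Z\ge a$. Exchanging the two masses gives $\dot\sigma\le-a$.

\emph{(ii)} Assume $b\ne0$. Let $w_0$ spread mass $z_\mp/(z_++z_-)\in[\frac37,\frac47]$ uniformly over $A_\pm$. Then
\[
    w_0\le\tfrac67\Lambda,\qquad\int_Iw_0e^{iY}=0,\qquad\int_Iw_0\sin Y\cos Y=0.
\]
In the state $Y$, all heights on one of the anchors have absolute value at most $h+3$. Hence
\[
    \frac3{7(1+\cosh(h+3))}\le S:=\int_Iw_0\sin^2Y\le\frac12.
\]
Put $\varepsilon=R/(3\sqrt\Lambda\,\|b\|_{\BV})$ and use the time-independent kernel
\[
    w(\xi,\zeta)=w_0(\zeta)\bigl(1+\varepsilon b(\xi)\sin Y(\zeta)\bigr).
\]
Its rows are feeds because $\varepsilon|b|\le1/6$, and $\Vxi(w)\le R$ by \eqref{eqn:rank-one}. While the anchors are at $Y$, the field is $Z=i\varepsilon Sb(\xi)$. It vanishes on the anchors, so they remain at $Y$. Agent $\xi$ follows the vector field $\varepsilon Sb(\xi)\cos$, and the state is $E_bY$ at time $1/(\varepsilon S)$. Replacing $\sin Y$ by $-\cos Y$ in the kernel gives $Z=-\varepsilon(1-S)b(\xi)$, and we reach $D_bY$ at time $1/(\varepsilon(1-S))$.

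The last assertion holds because the zeros of $\sin$ and of $\cos$ are $\pi$ apart.
\end{proof}

Combining the two motions multiplies the available variation by $e^\ell$. Fix an integer $\ell_0\ge1$ with $2e^{-\ell_0}\le\varepsilon_0$, where $\varepsilon_0$ is from Lemma~\ref{lem:group}(iii).

\begin{lemma}\label{lem:round}
Let $y$ have anchors of range $\ell\ge\ell_0$ and speed $a$. Let $b,b':I\to[-2,2]$ have bounded variation and vanish on the anchors. Then an admissible control steers $y$ to $Q_{b'}P_by$ in time at most
\begin{equation}\label{eqn:round}
    \frac{4\ell}a+C+C\,\frac{e^{-\ell}}R\bigl(\|b\|_{\BV}+\|b'\|_{\BV}\bigr).
\end{equation}
Every agent stays within $13\pi$ of its starting point.
\end{lemma}

\begin{proof}
Steer $y$ to $D_{-\ell}y$ by Lemma~\ref{lem:moves}(i). With the functions of Lemma~\ref{lem:group}(iii), set $b_i=t_i(e^{-\ell}b)$. These vanish on the anchors and satisfy $\|b_i\|_{\BV}\le Ce^{-\ell}\|b\|_{\BV}$. Apply in succession
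\[
    D_1,\qquad E_{b_3},\qquad D_{-1},\qquad E_{b_2},\qquad D_{b_1}.
\]
Before each step the state is $D_\sigma\widetilde y$, where $\sigma\in\{-\ell,-\ell+1\}$ and $\widetilde y=y$ on the anchors. So Lemma~\ref{lem:moves}(i) realizes the first and third steps, and Lemma~\ref{lem:moves}(ii) the others. By \eqref{eqn:amplify}, the result is $P_{e^{-\ell}b}D_{-\ell}y=D_{-\ell}P_by$.

Now steer to $D_\ell P_by$, and apply $Q_{e^{-\ell}b'}$ in the same way, with $\sigma\in\{\ell,\ell+1\}$. This gives $D_\ell Q_{b'}P_by$, from which we steer to $Q_{b'}P_by$. There are thirteen motions in all. The three long ones take total time at most $4\ell/a$, and the other ten give the remaining terms of \eqref{eqn:round}.
\end{proof}

Set $\ell_*=\max\{\ell_0,\lceil L\rceil\}$. At this range $e^{-\ell}/R\le1$, so the small variation bound no longer slows the short motions.

\begin{corollary}\label{cor:shift}
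Let $y$ have anchors of range $\ell_*$ and speed $a$, and let $q\ge1$ be an integer. Let $p:I\to\Zbb$ be constant on turns, monotone on each block, and zero on the anchors, with $|p|<q$. Then an admissible control steers $y$ to $y+2\pi p$ in time at most $q(4L/a+C)$. Every agent stays within $13\pi q$ of its starting point.
\end{corollary}

\begin{proof}
The function $b=2\sin(\frac{\pi p}{2q})$ is monotone on each block, so $\|b\|_{\BV}\le C$. Apply Lemma~\ref{lem:round} $q$ times with $b'=b$, and use Lemma~\ref{lem:group}(i).
\end{proof}

Lemma~\ref{lem:prepare} would need time of order $L/R$ to produce anchors of range $\ell_*$. The next lemma removes the factor $L$ by letting the blocks sharpen one another.

\begin{lemma}\label{lem:bootstrap}
An admissible control steers $y_0$ in time at most $C/R$ to the state in which each $I_j$ is standard with level $j$ and height $\varsigma(\ell_*+h+1)$. Throughout, $|y-y_0|\le C$.
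\end{lemma}

\begin{proof}
By Lemma~\ref{lem:prepare}, we reach heights $\varsigma(\ell_0+h+1)$ in time $C/R$. Suppose the heights are $\varsigma(\ell+h+1)$ with $\ell\ge\ell_0$. We treat the blocks one at a time, applying $D_1$ to a positive block and $D_{-1}$ to a negative block.

While a block $B$ is treated, the other blocks have heights $\varsigma(\ell+h+1)$ or $\varsigma(\ell+h+2)$. By \eqref{eqn:blocks} and $\Lambda\ge2$, they form anchors of range $\ell$ and strength $2/3$. By Lemma~\ref{lem:group}(ii), each of $D_{\pm1}$ is a fixed finite product of maps $Q_{b'}P_b$. It can therefore be applied on $B$ by a bounded number of uses of Lemma~\ref{lem:round}, with parameters that are multiples of $\mathbf 1_B$.

Thus we pass from $\ell$ to $\ell+1$ in time $C(\ell+e^{-\ell}/R)$. Summing over $\ell<\ell_*$ gives $C(\ell_*^2+1/R)\le C/R$. After each block is treated, every $I_j$ is again standard with level $j$. This gives the bound on $|y-y_0|$.
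\end{proof}

The last lemma brings the population to uniform consensus once all turns have the same level.

\begin{lemma}\label{lem:finish}
Suppose all turns are standard with a common level $\nu$ and heights $\varsigma H$, where $H\ge2$. There is an admissible control, equal to $1$ after a time $t_*\le CH$, for which
\[
    \|y(t)-2\pi\nu\|_\infty\le\min\bigl\{\pi,\ CkR^{-1}e^{-(t-t_*)/2}\bigr\}\qquad\text{for all }t\ge0.
\]
\end{lemma}

\begin{proof}
We may take $\nu=0$. First use the shared feed that spreads mass $2/3$ uniformly over $\{\varsigma=-1\}$ and mass $1/3$ over $\{\varsigma=1\}$. The field $Z$ is real, and it is at least $1/6$ while the heights on $\{\varsigma=-1\}$ are at most $-2$. So all heights decrease at a common rate of at least $1/6$. Stop when they are $-2$ and $-2-2H$.

Next use $w=1+\varepsilon\sgn\theta(\xi)\sgn\theta(\zeta)$ with $\varepsilon=R/(4k)$ for time $1/30$. This is admissible because $\int_I\sgn\theta=0$ and $\TV(\sgn\theta)\le4k$. By uniqueness, $y$ remains odd about the midpoint of each turn. Hence $z=y\sgn\theta$ solves
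\[
    \partial_tz=-X\sin z+\varepsilon Y\cos z,\qquad X=\int_I\cos z\,d\xi,\quad Y=\int_I\sin z\,d\xi.
\]
Initially $0\le z\le\pi$, and \eqref{eqn:moments} gives
\[
    X\ge\frac34,\qquad Y\ge\int_I\sin^2z\,d\xi\ge\frac1{3(1+\cosh2)}>\frac1{15}.
\]
Both are $1$-Lipschitz in time, so $X\ge1/2$ and $Y\ge1/30$ during this step. The interval $[0,\pi]$ is then invariant, and the solution of the scalar equation starting at $\pi$ decreases at rate at least $\varepsilon/60$. By comparison, $0\le z\le\pi-\varepsilon/1800$ at the end of the step. Call this time $t_*$.

Finally use $w\equiv1$. Then $\partial_tz=-X\sin z$ and $\dot X=X\int_I\sin^2z\ge0$, so $X\ge1/2$ for all later times. Thus $z\le2\tan(z/2)\le C\varepsilon^{-1}e^{-(t-t_*)/2}$.
\end{proof}

We can now state and prove the main theorem.

\begin{theorem}\label{thm:main}
Fix $\Lambda\ge2$ and a shape $f$. There is $k_0=k_0(f)$, with $k_0=2$ for $f=\mathrm{id}$, such that the following hold.
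\begin{enumerate}[(i)]
    \item \emph{(Untwisting time.)} For $k\ge k_0$ we have $\Tcal(k,0)=\infty$, and for $0<R\le1/2$,
    \[
        c\Bigl(\frac1R+k\log\frac1R\Bigr)\le\Tcal(k,R)\le C\Bigl(\frac1R+k\log\frac1R\Bigr),
    \]
    where $c,C>0$ depend only on $\Lambda$ and $f$.
    \item \emph{(Critical cap.)} Let $R\to0$ and $kR\log(1/R)\to\infty$. Then
    \begin{align*}
        \lim\frac{\Tcal(k,R)}{k\log(1/R)}&=2&&\text{if }\Lambda\ge\Lambda_f,\\
        \liminf\frac{\Tcal(k,R)}{k\log(1/R)}&\ge1+\frac{1-1/\Lambda_f}{1-1/\Lambda}>2&&\text{if }\Lambda<\Lambda_f.
    \end{align*}
    \item \emph{(Optimal cost.)} Let $f=\mathrm{id}$. For $k\ge2$, $0<R\le1/2$ and $T>0$, the optimal value of \eqref{eqn:cost} satisfies
    \[
        ck^2\min\{T,\tau\}\le\Acal(k,R,T)-\beta T\le Ck^2\min\{T,\tau\},
    \]
    where $c,C>0$ depend only on $\Lambda,\beta,\gamma$.
\end{enumerate}
Items \emph{(i)} and \emph{(ii)} remain true if the condition $\Var(x(t))\le1$ in the definition of $\Tcal$ is replaced by the stronger condition $\osc x(t)\le1$.
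\end{theorem}

\begin{proof}
The lower bounds in (i) and (iii) follow from Corollary~\ref{cor:lower} and $\|w(t)\|_{L^2}\ge1$. The case $R=0$ follows from Lemma~\ref{lem:delay}, and the lower bounds in (ii) from Lemma~\ref{lem:sharp-lower}. It remains to prove the upper bounds, which we do for the stronger condition. Put $j_0=\lceil k/2\rceil$.

\medskip
\noindent\textbf{Untwisting time:} Take $n=8$ and $h=2$. Let $k_1\ge2$ be such that the preceding lemmas hold for $k\ge k_1$, and assume first that $k\ge k_1$. Apply Lemma~\ref{lem:bootstrap}. Then, for each block $B$ in turn, apply Corollary~\ref{cor:shift} with $q=k$, with $p=j_0-j$ on each $I_j\subset B$, and with $p=0$ elsewhere. The other blocks serve as anchors of strength $2/3$. Shifts by multiples of $2\pi$ keep turns standard and do not change their heights, so a treated block can serve as an anchor again.

All turns now have level $j_0$, and we apply Lemma~\ref{lem:finish} with $H=\ell_*+3$. We obtain a time
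\[
    T_1\le C/R+CkL+C\log(k/R)\le C\tau
\]
such that $|x|\le Ck$ at all times, and
\begin{equation}\label{eqn:consensus}
    w(t)\equiv1,\qquad\|x(t)-x_\infty\|_\infty\le\tfrac12e^{-(t-T_1)/2}\qquad\text{for }t\ge T_1,
\end{equation}
where $x_\infty=2\pi j_0-\pi(k+1)\in\{0,-\pi\}$.

If $f=\mathrm{id}$ and $2\le k<k_1$, we first deepen the twist along the states $2\pi s(\xi-\frac12)$, $k\le s\le k_1$. Such a state is uniform modulo $2\pi$ under the uniform density on $[0,\lfloor s\rfloor/s]$, and this density is at most $3/2$. By Lemma~\ref{lem:slow}, we reach the $k_1$-twisted state in time $C/R$, and we continue as above. This proves (i).

\medskip
\noindent\textbf{Critical cap:} Assume $\Lambda\ge\Lambda_f$. We now move many blocks at once, in both directions, and use the idle blocks as anchors. Fix a large integer $m$ and a large $h$, and take $n=2m^2$. Group the blocks into $m$ \emph{districts} of $2m$ consecutive blocks. Divide each district into $m$ pairs of adjacent blocks, so that each pair has one block of each sign.

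Let $d=\lceil k/(2m)\rceil$, and let $m_i$ be the least integer such that $m_id\ge|j-j_0|$ for every turn $I_j$ in district $i$. Since $|j-j_0|\le k/2$, we have $m_i\le m$. Since $|j-j_0|\le k|f-\frac12|+\frac32$ on $I_j$, we also have
\begin{equation}\label{eqn:workload}
    \frac{m_i}m\le\sup_{\text{district }i}|2f-1|+\frac3k+\frac1m.
\end{equation}

After Lemma~\ref{lem:bootstrap}, run $m$ stages. Pair $r'$ of district $i$ is \emph{active} in stage $r$ if $r-r'$ is congruent modulo $m$ to one of $0,\dots,m_i-1$, and \emph{idle} otherwise. Each pair of district $i$ is active in $m_i$ stages, and $m-m_i$ of its pairs are idle in each stage. Let $A_\pm$ be the union of the idle blocks of sign $\pm$. By \eqref{eqn:workload} and the identity $\frac12(1-|2f-1|)=\min\{f,1-f\}$, for large $k$,
\[
    |A_\pm|=\frac1{2m}\sum_{i=1}^m\Bigl(1-\frac{m_i}m\Bigr)+O\Bigl(\frac nk\Bigr)\ge\frac1{\Lambda_f}-\frac{C_f}m,
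\]
where $C_f$ depends only on $f$. For large $m$, these sets are anchors of range $\ell_*$ and strength $\rho=1-\Lambda_fC_f/m$.

In each stage apply Corollary~\ref{cor:shift} with $q=d+1$. Take $p=0$ on idle blocks, and
\[
    p=\max\bigl\{-d,\min\{d,j_0-\nu\}\bigr\}
\]
on an active turn of current level $\nu$. The new level $\nu+p$ is a nondecreasing function of $\nu$. So the levels remain nondecreasing along each block, and $p$ is monotone on each block. By the choice of $m_i$, all turns have level $j_0$ after the last stage, and Lemma~\ref{lem:finish} applies. We reach $\osc x\le1$ in time at most
\[
    \frac CR+m(d+1)\Bigl(\frac{4L}a+C\Bigr)+C\log\frac kR.
\]
Here $m(d+1)\le k/2+2m$. In the limit under consideration, $k\to\infty$, $L\to\infty$ and $1/R=o(kL)$. The time is therefore at most $(2/a+o(1))kL$. Since $a\to1$ as $m,h\to\infty$, this proves (ii).

\medskip
\noindent\textbf{Optimal cost:} If $T\ge T_1$, use the control constructed for (i). By \eqref{eqn:consensus} and $\|w(t)\|_{L^2}^2\le\Lambda$, its cost is at most
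\[
    \beta T+(\beta\Lambda+Ck^2)T_1+1+\gamma(\pi+1)^2\le\beta T+Ck^2\min\{T,\tau\}.
\]
Here we used $c\tau\le T_1\le C\tau$ and $\tau\ge2$. If $T<T_1$, use $w\equiv1$. The twisted state is then stationary, and the cost is $\beta T+\pi^2k^2T/3$, where $T\le C\min\{T,\tau\}$. This proves (iii).
\end{proof}

\begin{remark}
The restriction $k\ge2$ is necessary. For the $1$-twisted state, the shared feed $1+\cos x_0(\zeta)$ gives $x(t)=D_{-s(t)}x_0$ with $\dot s\ge1/2$. The variance then tends to zero with $R=0$.
\end{remark}

\begin{remark}
For each fixed $(k,R)$, the two-sided bound in item (i) also holds for the $N$-agent problem of \cite{MS}, started from the cell averages of $x_0$, for all sufficiently large dyadic $N$. Indeed, cell averaging preserves admissibility and converges strongly in $L^2$. On bounded time intervals the solution is Lipschitz in the datum and the kernel in $L^2$, uniformly over controls \cite[Lemmas~4.3, 4.4 and~4.11]{MS}. Our lower bound gives variance greater than $2$, and our control reaches variance at most $1/4$, so both conclusions survive the approximation. We make no claim of uniformity in $N$, or of robustness of the controls to noise.
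\end{remark}

\begin{thebibliography}{99}

\bibitem{Arenz} C. Arenz, D. I. Bondar, D. Burgarth, C. Cormick, and H. Rabitz. Amplification of quadratic Hamiltonians. \emph{Quantum}, 4:271, 2020.

\bibitem{Burd} S. C. Burd et al. Quantum amplification of mechanical oscillator motion. \emph{Science}, 364:1163--1165, 2019.

\bibitem{CS} W. Craig and B. Simon. Subharmonicity of the Lyaponov index. \emph{Duke Math. J.}, 50:551--560, 1983.

\bibitem{GK} A. Gorodetski and V. Kleptsyn. Log H\"older continuity of the rotation number. arXiv:2410.15462, 2024.

\bibitem{KG} H. Kr\"uger and Z. Gan. Optimality of log-H\"older continuity of the integrated density of states. \emph{Math. Nachr.}, 284:1919--1923, 2011.

\bibitem{LDR} J.-S. Li, I. Dasanayake, and J. Ruths. Control and synchronization of neuron ensembles. arXiv:1111.6306, 2011.

\bibitem{MMS} S. A. Marvel, R. E. Mirollo, and S. H. Strogatz. Identical phase oscillators with global sinusoidal coupling evolve by M\"obius group action. \emph{Chaos}, 19:043104, 2009.

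\bibitem{MS} J. K. Miller and B. Su. Optimal graphon control of collective dynamics. arXiv:2610.31975, 2026.

\bibitem{OK} K. P. O'Keeffe. Learning to synchronize in minimum time. arXiv:2608.10354, 2026.

\bibitem{OA} E. Ott and T. M. Antonsen. Low dimensional behavior of large systems of globally coupled oscillators. \emph{Chaos}, 18:037113, 2008.

\bibitem{PR} A. Pikovsky and M. Rosenblum. Partially integrable dynamics of hierarchical populations of coupled oscillators. \emph{Phys. Rev. Lett.}, 101:264103, 2008.

\bibitem{VRP} V. Vlasov, M. Rosenblum, and A. Pikovsky. Dynamics of weakly inhomogeneous oscillator populations: perturbation theory on top of Watanabe--Strogatz integrability. \emph{J. Phys. A}, 49:31LT02, 2016.

\bibitem{WS} S. Watanabe and S. H. Strogatz. Constants of motion for superconducting Josephson arrays. \emph{Physica D}, 74:197--253, 1994.

\bibitem{WSG} D. A. Wiley, S. H. Strogatz, and M. Girvan. The size of the sync basin. \emph{Chaos}, 16:015103, 2006.

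\bibitem{Yag} K. Yagasaki. Feedback control of twisted states in the Kuramoto model on nearest neighbor and complete simple graphs. arXiv:2601.02089, 2026.

\end{thebibliography}

\end{document}
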